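# The Hessian Determines the Training Set: A Sharp Threshold for Machine Unlearning with Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order unlearning methods keep the Hessian of the training loss in place of the retained data. Recent work shows, for a ReLU network with one hidden neuron, that different datasets can share this summary and so force a positive unlearning error. We determine when different datasets can share it in wider networks. Consider a two-layer ReLU network with squared loss, $m$ hidden neurons and $n$ Gaussian inputs in $\mathbb R^d$, where $\sqrt d\log^2 d\le m\le d$. We prove a sharp threshold at $n\sim m^2d/4$, the point where the inputs contain as many numbers as the Hessian. Below it, the Hessian determines every training input. With discrete labels the gradient then determines every label, and the minimax retain and forget risks are both zero. Above it, almost all inputs can be moved without changing the loss anywhere near the trained weights. The threshold exceeds the parameter count by a factor of about $m/4$. Both results hold simultaneously for all well-conditioned weights that give the samples distinct nonzero activation patterns, however those weights were trained.

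## 1 Introduction

Machine unlearning seeks the model that retraining would produce after some samples are deleted. A standard way to avoid keeping the training set is to keep the curvature of its loss and take a Newton-type step when a request arrives (Guo et al., 2020; Golatkar et al., 2020; Sekhari et al., 2021).

Anonymous (2027) proposed to judge such a summary by its *feasible set*, the datasets that are consistent with it. If these datasets have different retrained models, every algorithm errs on one of them. That paper constructs an example in which the weights, the forget set and the Hessian leave retain and forget risks of order $k$, the number of deleted samples. It then asks what side information can reduce these *ambiguity floors*.

The example has one hidden neuron and conceals its ambiguous samples where that neuron is inactive. It therefore leaves a basic question open: how much does the Hessian of a wide network omit about ordinary data?

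The answer matters in two ways. It decides whether curvature can support exact unlearning, and whether a provider who keeps only curvature has discarded the data at all. We show that, for the networks studied here, the Hessian omits nothing about the inputs until it has too few entries to hold them.

### 1.1 Our Contributions

**Vanishing ambiguity floors (Section 3).** Let $n_*=m(m+1)(d+1)/4$. For $n\le(1-\varepsilon)n_*$, the Hessian determines the inputs. With discrete labels the feasible set is a single dataset, so both risks vanish for every deletion request (Theorem 1). When $m$ is proportional to $d$, a network with $p=md$ first-layer weights thus records $\Theta(p^{3/2})$ complete samples in its curvature.

**A criterion for identifiability (Section 4).** We give rank conditions on the activation patterns under which almost every collection of inputs is determined by its Hessian (Proposition 1). The criterion applies to any input distribution with a density.

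**Uniformity over trained weights (Section 5).** We verify the criterion for all well-conditioned weights at once (Proposition 2). The weights may depend arbitrarily on the data and need not stay near their initialization.

**A matching converse (Section 6).** With $(1+\varepsilon)n_*$ or more retained samples, all but $\varepsilon n_*$ of their inputs can be changed while preserving the loss on a neighborhood of the weights (Theorem 2). Higher derivatives therefore do not raise the threshold.

Like the risks they concern, these results are information-theoretic and assume exact access to the summary. Related work is discussed in Appendix A.

## 2 Preliminaries

A dataset $D=\{(x_i,y_i)\}_{i=1}^n$ is a multiset with inputs in $\mathbb R^d$ and labels in a fixed set $\mathcal Y\subseteq\mathbb R$. It consists of a forget set $D_f$ of size $k$ and a retained set $D_r$. The model and loss are
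$$\phi_w(x)=\sum_{a=1}^m v_a\,\mathrm{ReLU}(w_a^\top x),\qquad L(w;D)=\sum_{i=1}^n(\phi_w(x_i)-y_i)^2,$$
where $w=(v,W)$ and $W\in\mathbb R^{m\times d}$ has rows $w_a^\top$.

The *activation pattern* of $x$ is $s_W(x)=\mathbf 1[Wx>0]\in\{0,1\}^m$. Write $s_i=s_W(x_i)$ and $t_i=s_is_i^\top$. The matrices $t_i$ lie in the space $\mathrm{Sym}(m)$ of symmetric matrices, of dimension $M=m(m+1)/2$. For any list $\mathbf s$ of patterns and any list $X$ of inputs, define
$$\Phi_{\mathbf s}(X)=\sum_i t_i\otimes x_ix_i^\top\ \in\ \mathrm{Sym}(m)\otimes\mathrm{Sym}(d).$$
This space has dimension $n_*d$, where $n_*=M(d+1)/2$.

With $\Lambda=\mathrm{diag}(v)\otimes I_d$, the gradient and Hessian of the loss with respect to $W$ are
$$g=2\Lambda\sum_i(\phi_w(x_i)-y_i)\,s_i\otimes x_i,\qquad H=2\Lambda\,\Phi_{\mathbf s}(X)\,\Lambda. \tag{1}$$
If some preactivation is zero, we take (1) as the definition. This is the usual convention $\mathrm{ReLU}'(0)=0$.

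The unlearner knows $n$ and receives $I=(w,D_f,g,H)$. The feasible set $S(I)$ consists of all datasets of size $n$ that contain $D_f$ and have this gradient and Hessian at $w$. We do not require $w$ to minimize the loss. Such a promise could only shrink $S(I)$.

Let $w_r(D_r)$ be a minimizer of the retained loss over a fixed compact parameter set, with any fixed tie-breaking rule. The risks of Anonymous (2027) are
$$\mathsf R_{\mathrm r}(I)=\inf_{\mathcal U}\sup_{D'\in S(I)}\mathbb E\big[L(\mathcal U(I);D'_r)-L(w_r(D'_r);D'_r)\big],$$
$$\mathsf R_{\mathrm f}(I)=\inf_{\mathcal U}\sup_{D'\in S(I)}\mathbb E\sum_{(x,y)\in D_f}\big(\phi_{\mathcal U(I)}(x)-\phi_{w_r(D'_r)}(x)\big)^2,$$
where $\mathcal U$ ranges over randomized algorithms with output in that parameter set.

Let $\mathcal W_\kappa$ be the set of $m\times d$ matrices with unit rows and all $m$ singular values in $[1/\kappa,\kappa]$. We call $w$ **$\kappa$-conditioned** if every $v_a$ is nonzero and normalizing the rows of $W$ gives a matrix in $\mathcal W_\kappa$. We say that $w$ **separates** a set of samples if their patterns are nonzero and pairwise distinct.

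Throughout, $\varepsilon\in(0,1)$ and $\kappa\ge1$ are fixed, and implicit constants depend only on them. In every probabilistic statement, $d$ is sufficiently large, the inputs are independent $\mathcal N(0,I_d)$ vectors, and
$$\sqrt d\,\log^2d\le m\le d.$$

## 3 Vanishing Ambiguity Floors

**Theorem 1 (Curvature is complete information).** *Let $n\le(1-\varepsilon)n_*$. With probability at least $1-e^{-d}$, the following hold simultaneously for all labels, all forget sets, and all $\kappa$-conditioned $w$ that separate the retained samples.*

1. ***Inputs.*** *Every dataset of size $n$ that contains $D_f$ and has Hessian $H$ at $w$ has the same retained inputs as $D$.*
2. ***Labels and risks.*** *If $\mathcal Y$ is finite or countable, then*
$$S(I)=\{D\},\qquad \mathsf R_{\mathrm r}(I)=\mathsf R_{\mathrm f}(I)=0.$$

The proof is in Appendix D.1. The competing datasets are arbitrary: they need not look Gaussian or be separated by $w$. One algorithm attains both zero risks, by finding the feasible dataset and retraining on it. Partial information therefore forces no retain–forget tradeoff in this regime.

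**The hypotheses.** Separation cannot be dropped from part 1. A sample with zero pattern does not contribute to $H$, which is the mechanism in the example of Anonymous (2027). Two samples with the same pattern and no zero preactivation can be replaced by $x_i\cos\theta+x_j\sin\theta$ and $x_j\cos\theta-x_i\sin\theta$, for small $\theta$, without changing $H$.

The trainer can check separation with one forward pass. For any fixed $\kappa$-conditioned $w$, Lemma 3 shows that it fails with probability at most $n^2e^{-\Omega(m)}$.

When $\mathcal Y=\mathbb R$, part 1 and (1) still describe the feasible set exactly. The inputs are fixed, and the retained labels can be shifted by precisely those $z$ with $\sum_iz_i\,s_i\otimes x_i=0$.

**Two immediate extensions.** The proof uses only the retained samples. If the forget indices are fixed in advance, it therefore suffices that $n-k\le(1-\varepsilon)n_*$.

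The theorem also applies to any $m$ well-conditioned neurons inside a two-layer network of arbitrary width, provided that they separate the retained samples. The corresponding blocks of the gradient and Hessian still have the form (1).

## 4 A Criterion for Identifiability

The trained matrix $W$ enters the Hessian only through the pattern list $\mathbf s$, and there are finitely many such lists. We can therefore fix $\mathbf s$ and study $\Phi_{\mathbf s}$ as a polynomial map on all inputs, including inputs that do not realize these patterns. Writing $x\circ u=xu^\top+ux^\top$, its differential is
$$d\Phi_{\mathbf s}(X)[u]=\sum_i t_i\otimes(x_i\circ u_i).$$

A simple choice of $X$ explains the threshold. Divide the samples into classes $B_1,\dots,B_d$, and set $x_i=e_c$ for $i\in B_c$. Entry $(c,c')$ of the equation $d\Phi_{\mathbf s}(X)[u]=0$ reads
$$\sum_{i\in B_c}u_{i,c'}\,t_i+\sum_{i\in B_{c'}}u_{i,c}\,t_i=0. \tag{2}$$
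If the matrices $t_i$ from any two classes are linearly independent, then $u=0$. This allows $d$ classes of size $M/2$, or about $n_*$ samples.

Two difficulties remain. First, an injective differential excludes only nearby datasets. To exclude all others, we prove injectivity modulo one additional pattern $s_0$, which represents a sample of a competing dataset.

Second, trained weights can create linear dependencies. Even a well-conditioned $W$ can prescribe arbitrary patterns on $d-m$ samples. We collect such samples in an exceptional set $Z$ and reserve $2\ell$ coordinates to deal with them.

For a subspace $V\subseteq\mathrm{Sym}(m)$, let $\operatorname{rk}(A\mid V)$ be the rank of $(t_i)_{i\in A}$ modulo $V$. Put $\operatorname{rk}(A)=\operatorname{rk}(A\mid 0)$.

**Definition 1.** A list of distinct nonzero patterns is *admissible* if the following holds for every nonzero $s_0\in\{0,1\}^m$. There are an integer $1\le\ell<d/2$ and a partition of $\{i:s_i\ne s_0\}$ into possibly empty sets $B_1,\dots,B_{d-2\ell},Z$ such that, with
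$$t_0=s_0s_0^\top,\qquad G=\bigcup_cB_c,\qquad V_Z=\operatorname{span}(t_0,\ t_j:j\in Z),$$

- **(A1)** for all $c,c'$, the family consisting of $t_0$ and $(t_i)_{i\in B_c\cup B_{c'}}$ is linearly independent;
- **(A2)** every $A\subseteq Z$ with $|A|\ge2$ satisfies $|A|\le\ell\,(\operatorname{rank}(s_j)_{j\in A}-1)$;
- **(A3)** every nonempty $A\subseteq G$ satisfies $\min\{|A|,\ d\dim V_Z\}\le\ell\operatorname{rk}(A\mid V_Z)$.

**Proposition 1 (Identifiability).** *Let $\mathbf s$ be an admissible list of $N$ patterns. For Lebesgue-almost every $X\in(\mathbb R^d)^N$, the differential $d\Phi_{\mathbf s}(X)$ is injective and the following holds. Whenever $N$ binary patterns $\mathbf s'$ and $N$ real inputs $X'$ satisfy $\Phi_{\mathbf s'}(X')=\Phi_{\mathbf s}(X)$, they can be reordered so that $s_i'=s_i$ and $x_i'=\pm x_i$ for all $i$.*

The proof is in Appendix B.

## 5 Activation Patterns of Trained Networks

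It remains to verify admissibility when $W$ is chosen after seeing the data. For fixed $W$, a new sample places $t_i$ in a given subspace of dimension at most $(1-\varepsilon/2)M$ with probability $e^{-\Omega(m)}$. On the other hand, the effect of any well-conditioned $W$ on all the patterns can be described using $O(md\log^2d)$ bits. Training can therefore force only $O(d\log^2d)$ samples out of a partition satisfying (A1). Since this number is $o(M)$, the reserved coordinates can handle them.

**Proposition 2 (Uniform admissibility).** *Let $n\le(1-\varepsilon)n_*$. With probability at least $1-e^{-d}$, for every $W\in\mathcal W_\kappa$ and every $R\subseteq[n]$, the list $(s_W(x_i))_{i\in R}$ is admissible whenever its entries are distinct and nonzero.*

The proof is in Appendix C.

## 6 Ambiguity Above the Threshold

Counting dimensions shows that some inputs can move once $n-k>n_*+m$. The preceding results show more: just above the threshold, nearly all of them can move together.

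**Theorem 2 (Converse).** *Let $\mathcal Y$ be finite or countable. Fix the forget indices, and suppose $n-k\ge(1+\varepsilon)n_*$. With probability at least $1-e^{-d/2}$, the following holds for all labels and all $\kappa$-conditioned $w$ that separate the retained samples. There is a continuum of datasets $D'\in S(I)$ such that*

1. *$L(\cdot\,;D')=L(\cdot\,;D)$ on a neighborhood of $w$;*
2. *at most $\varepsilon n_*$ inputs of $D_r$ occur in $D'_r$.*

The proof is in Appendix D.2. Together, Theorems 1 and 2 locate the threshold for a unique feasible dataset, including its leading constant. Theorem 2 does not by itself give a lower bound on either risk, since different datasets may have the same retrained model.

## 7 Discussion and Conclusion

For the networks studied here, width alone removes the ambiguity floors. With discrete labels and separated samples, $m\ge(2+o(1))\sqrt{n/d}$ well-conditioned neurons suffice, within our range of widths. By comparison, matching the number of parameters to the number of samples takes $n/d$ neurons.

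The same result limits what is gained by replacing data with curvature. Whenever the Hessian has $1+\varepsilon$ times as many free entries as the inputs, it is a lossless encoding of them. A Hessian saved before a deletion also determines the deleted inputs.

**Future directions.** (i) Our proof gives no efficient reconstruction algorithm. Is reconstruction computationally hard for $md\ll n\ll m^2d$? (ii) How much rounding or noise in the Hessian restores ambiguity? (iii) How large are the two risks above the threshold? (iv) Does counting entries also give the threshold for deep networks and for block-diagonal curvature?

## A Related Works

**Information needed for unlearning.** The feasible set and the two risks are due to Anonymous (2027). Cherapanamjeri et al. (2025) prove space lower bounds for unlearning. Radić et al. (2026) show that supporting deletions from the model alone can require extensive memorization. These works bound what a summary must contain. We determine what a standard summary does contain.

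**Reconstruction of training data.** Haim et al. (2022) reconstruct samples from trained weights, and Shen et al. (2026) study identifiability in that setting. Wang et al. (2023) recover batches of size $\tilde O(d^{1/4})$ from a gradient. Iurada et al. (2025) study reconstruction in random-feature models with many more than $nd$ parameters. These works observe one parameter-sized vector, which is less information than we assume. Access to the Hessian lets us treat datasets with polynomially more samples than parameters.

**Tensor decomposition.** The column space of $\Phi_{\mathbf s}(X)$ is spanned by the rank-one tensors $s_i\otimes x_i$. When both factors are generic, such tensors can be recovered efficiently from their span up to $n\sim md/4$ (Johnston et al., 2023) and $n\sim md/2$ (Dastidar et al., 2025). For generic factors, the span carries no information once $n\ge md$.

Generic identifiability theorems use the whole tensor and reach higher ranks (Chiantini & Ottaviani, 2012; Bocci et al., 2014). They do not cover binary factors chosen as a function of the data. Moreover, unrestricted factors have $m+d-1$ parameters per sample. At $m=d$, counting then rules out generic uniqueness beyond about half of our threshold.

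**Origins of the techniques.** Deducing uniqueness from tangent spaces follows Chiantini & Ottaviani (2012). Comparing the varieties of finitely many combinatorial structures follows Gortler et al. (2019). Lemma 1 is a variant of the generic representation of matroid unions (see Whiteley, 1988). Lemma 3 applies the subspace argument of Odlyzko (1988) twice; related estimates over $\mathbb F_2$ appear in Abbe et al. (2015).

## B Identifiability: Proof of Proposition 1

### B.1 A dimension count

**Lemma 1.** *Let $(a_i)_{i\in G}$ be finitely many vectors in a real vector space, and let $\mathcal K\subseteq\mathbb R^G$ be a subspace. Suppose that every nonempty $A\subseteq G$ satisfies*
$$\min\{|A|,\dim\mathcal K\}\le\ell\operatorname{rank}(a_i)_{i\in A}.$$
*Then, for almost every $(\xi_i)\in(\mathbb R^\ell)^G$, no nonzero $z\in\mathcal K$ satisfies $\sum_iz_i\,a_i\otimes\xi_i=0$.*

*Proof.* Fix $A$. The unit vectors $z\in\mathcal K$ with support $A$ form a semialgebraic set of dimension at most $\min\{|A|,\dim\mathcal K\}-1$. For each such $z$, the solutions $\xi$ form a linear space of codimension $\ell\operatorname{rank}(a_i)_{i\in A}$. The solution pairs $(z,\xi)$ therefore form a semialgebraic set of dimension less than $\ell|G|$, and its projection to $\xi$ is null. Take the union over $A$. ∎

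### B.2 The tangent space

**Lemma 2.** *Let $\mathbf s$ be admissible. For almost every $X$ and every nonzero $s_0\in\{0,1\}^m$, the relation*
$$\sum_{i:\,s_i\ne s_0}t_i\otimes(x_i\circ u_i)\ \in\ t_0\otimes\mathrm{Sym}(d) \tag{3}$$
*implies that $u_i=0$ for all $i$ with $s_i\ne s_0$.*

*Proof.* Fix $s_0$. The claim asserts the injectivity of a linear map into $(\mathrm{Sym}(m)/\langle t_0\rangle)\otimes\mathrm{Sym}(d)$ whose entries are linear in $X$. It suffices to find one $X$ at which this map is injective, because a maximal minor is then a nonzero polynomial.

Take the partition from Definition 1. Split the coordinates as $\mathbb R^d=E_1\oplus E_2\oplus E_3$, with dimensions $d-2\ell$, $\ell$ and $\ell$. Let $(e_c)$ be the standard basis of $E_1$. We choose inputs of the form
$$x_i=e_c+\xi_i\ \text{ with }\xi_i\in E_3\quad(i\in B_c),\qquad x_j\in E_2\quad(j\in Z).$$

*Choice of the $\xi_i$.* Put
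$$\mathcal K=\Big\{z\in\mathbb R^G:\ \sum_{i\in B_c}z_it_i\in V_Z\text{ for every }c\Big\}.$$
By (A1), $\dim\mathcal K\le d\dim V_Z$. By (A3), Lemma 1 applies to the vectors $t_i$ modulo $V_Z$. We can thus choose the $\xi_i$ so that
$$z\in\mathcal K\ \text{ and }\ \sum_{i\in G}z_i\,t_i\otimes\xi_i\in V_Z\otimes E_3\quad\Longrightarrow\quad z=0. \tag{4}$$

*Choice of the $x_j$.* For a nonzero binary $s$, let $\Pi_s$ be the orthogonal projection onto $s^\perp$. Distinct nonzero binary vectors are not parallel, so $\Pi_ss_j\ne0$ when $s_j\ne s$. Also, $\Pi_s$ lowers the rank of any family by at most one. By (A2), Lemma 1 applies with the full coefficient space. We can thus choose the $x_j$ so that, for every nonzero binary $s$,
$$\text{the vectors }(\Pi_ss_j)\otimes x_j\quad(j\in Z,\ s_j\ne s)\quad\text{are linearly independent.} \tag{5}$$

Now assume (3). We read it block by block in the factor $\mathrm{Sym}(d)$.

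*Step 1: the $E_1$ and $E_3$ components on $G$.* Samples in $Z$ contribute nothing to the blocks $E_1\times E_1$ and $E_1\times E_3$. The first block gives (2) modulo $t_0$. By (A1), $u_i$ has zero $E_1$ component for every $i\in G$.

For a coordinate $f$ of $E_3$, entry $(c,f)$ now gives $\sum_{i\in B_c}u_{i,f}t_i\in\langle t_0\rangle$. Hence the $E_3$ components vanish too.

*Step 2: the $E_2$ components on $G$.* Fix a coordinate $f$ of $E_2$, and put $z_i=u_{i,f}$ for $i\in G$. Reducing modulo $V_Z$ removes all samples in $Z$ and the right side of (3). The entries $(c,f)$ then say that $z\in\mathcal K$. The entries in $E_3\times\{f\}$ say that $\sum_{i\in G}z_i\,t_i\otimes\xi_i\in V_Z\otimes E_3$. By (4), $z=0$. Thus $u_i=0$ for all $i\in G$.

*Step 3: the exceptional samples.* Write $a_j=s_j\otimes x_j$ and $b_j=s_j\otimes u_j$. What remains of (3) is
$$\sum_{j\in Z}(a_jb_j^\top+b_ja_j^\top)\in t_0\otimes\mathrm{Sym}(d). \tag{6}$$
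Let $\Pi=\Pi_{s_0}\otimes I_d$, and let $P$ be the orthogonal projection onto $\operatorname{span}(a_j)^\perp$. Multiplying (6) by $\Pi$ on the left and by $P$ on the right gives $\sum_j(\Pi a_j)(Pb_j)^\top=0$. By (5), every $Pb_j$ is zero.

Thus $b_j$ is a linear combination of the $a_i$. Applying $\Pi_{s_j}\otimes I_d$ and using (5) shows that only $a_j$ occurs, say $b_j=\beta_ja_j$. Multiplying (6) by $\Pi$ now gives $\sum_j\beta_j(\Pi a_j)a_j^\top=0$. By (5) again, all $\beta_j$ vanish, and so do all $u_j$. ∎

### B.3 From tangent spaces to uniqueness

Taking $s_0=s_1$ in Lemma 2 shows that a kernel vector of $d\Phi_{\mathbf s}(X)$ has $u_i=0$ for $i\ne1$. Then $x_1\circ u_1=0$, so $u_1=0$ whenever $x_1\ne0$. The differential is therefore injective almost everywhere.

For each list $\mathbf s'$ of $N$ binary patterns, regard $\Phi_{\mathbf s'}$ as a polynomial map on $\mathbb C^{Nd}$, and let $Y_{\mathbf s'}$ be the Zariski closure of its image. This variety is irreducible. Its dimension is the generic rank of $d\Phi_{\mathbf s'}$, which is at most $Nd$. In particular, $\dim Y_{\mathbf s}=Nd$.

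Let $\Sigma\subseteq Y_{\mathbf s}$ be the union of the following finitely many closed sets:

- the singular locus of $Y_{\mathbf s}$;
- $Y_{\mathbf s}\cap Y_{\mathbf s'}$, for each $\mathbf s'$ with $Y_{\mathbf s'}\ne Y_{\mathbf s}$;
- the closure of $\Phi_{\mathbf s'}(\{X':\operatorname{rank}d\Phi_{\mathbf s'}(X')<Nd\})$, for each $\mathbf s'$ with $Y_{\mathbf s'}=Y_{\mathbf s}$.

Each has dimension less than $Nd$. For the second type, this holds because $Y_{\mathbf s}\subseteq Y_{\mathbf s'}$ would force equality. For the third, the rank-deficient points form a proper algebraic subset of $\mathbb C^{Nd}$. Hence $\Phi_{\mathbf s}^{-1}(\Sigma)$ is a proper algebraic set, and its real points are null.

Take a real $X$ outside this set that satisfies Lemma 2, and suppose $\Phi_{\mathbf s'}(X')=\Phi_{\mathbf s}(X)$. Then $Y_{\mathbf s'}=Y_{\mathbf s}$, the common value is a smooth point, and both differentials have rank $Nd$. Their images both equal the tangent space at that point.

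Injectivity of $d\Phi_{\mathbf s'}(X')$ implies that every $s'_j$ and every $x'_j$ is nonzero. Equality of the images gives, for each $j$, real vectors $u_i$ with
$$t'_j\otimes x'_jx_j'^\top=\sum_it_i\otimes(x_i\circ u_i).$$
Apply Lemma 2 with $s_0=s'_j$. All terms with $s_i\ne s'_j$ vanish. There is therefore a unique $i$ with $s_i=s'_j$, and $x'_jx_j'^\top=x_i\circ u_i$. This quadratic form vanishes on $x_i^\perp$, so $x'_j$ is a multiple of $x_i$.

Different $j$ give different $i$, again because $d\Phi_{\mathbf s'}(X')$ is injective. After reordering, $s'_i=s_i$ and $x'_i=\lambda_ix_i$. Finally,
$$\sum_i(\lambda_i^2-1)\,t_i\otimes x_ix_i^\top=0,$$
and injectivity of $d\Phi_{\mathbf s}(X)$ gives $\lambda_i^2=1$. ∎

## C Activation Patterns: Proof of Proposition 2

Since the proposition covers all subsets $R$, we may add samples and assume $n=\lfloor(1-\varepsilon)n_*\rfloor$. Then $d^2\le n\le d^3$.

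We use three standard estimates.

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$.
- A $q\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt q+\sqrt d$.
- A sum of independent indicators with mean at most $\mu$ exceeds $u\ge\mu$ with probability at most $(e\mu/u)^u$.

For fixed $W\in\mathcal W_\kappa$, we can write
$$Wx\overset{d}{=}h+\zeta/\kappa, \tag{7}$$
where $\zeta\sim\mathcal N(0,I_m)$ and $h\sim\mathcal N(0,WW^\top-\kappa^{-2}I_m)$ are independent. Conditionally on $h$, the coordinates are independent.

### C.1 One sample

**Lemma 3.** *There is $c_0>0$ with the following property. Fix $W\in\mathcal W_\kappa$, a set of coordinates, and a subspace $V\subseteq\mathrm{Sym}(m)$ with $\dim V\le(1-\varepsilon/2)M$. Let $s$ be $s_W(x)$ with those coordinates flipped. Then $\Pr(ss^\top\in V)\le e^{-c_0m}$.*

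*Proof.* Put $\eta=\varepsilon/2$. In (7), $\|h\|\le2\sqrt m$ except with probability $e^{-m/(2\kappa^2)}$. Condition on such an $h$, and call a coordinate $a$ *free* if $h_a^2\le32/\eta$. At most $\eta m/8$ coordinates are not free. The bits of $s$ are independent, and each free bit takes either value with probability at most a constant $\theta<1$.

Let $\mathcal Q$ consist of the matrices in $V^\perp$ that have zero diagonal and are supported on free rows and columns. Then
$$\dim\mathcal Q\ge\eta M-\eta m^2/8-m\ge\eta m^2/4.$$
If $ss^\top\in V$, then $s^\top Qs=0$ for all $Q\in\mathcal Q$.

Let $\mathcal Q_a\subseteq\mathcal Q$ be the matrices supported on indices at most $a$, and let $\mathcal L_a$ be the space of their $a$-th rows. These rows are supported on free indices less than $a$, and
$$\dim\mathcal L_a=\dim\mathcal Q_a-\dim\mathcal Q_{a-1}\le m.$$
So at least $\eta m/8$ indices $a$ have $\dim\mathcal L_a\ge\eta m/8$. Call them *rich*. Every rich index is free.

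For a rich $a$, the condition $s\perp\mathcal L_a$ determines at least $\eta m/8$ free bits from the other bits. It has probability at most $\theta^{\eta m/8}$.

If instead $s\not\perp\mathcal L_a$, some $Q\in\mathcal Q_a$ has $a$-th row $Q_a$ with $Q_as\ne0$. Since
$$s^\top Qs=2s_a\,Q_as+(\text{a function of the first }a-1\text{ bits}),$$
the earlier bits allow at most one value of the $a$-th bit. Reveal the bits in order. The probability that this second case occurs at every rich index and that $ss^\top\in V$ is at most $\theta^{\eta m/8}$.

In total, $\Pr(ss^\top\in V)\le e^{-m/(2\kappa^2)}+(m+1)\theta^{\eta m/8}$, which proves the lemma. ∎

### C.2 Describing data-dependent weights

**Lemma 4.** *Let $d\le q\le n$ and $0<\gamma<1/4$. There is a fixed set $\mathcal N_\gamma\subseteq\mathcal W_\kappa$ with*
$$\log|\mathcal N_\gamma|=O\big(md\log(\gamma^{-1}\log d)\big)$$
*for which the following holds except with probability $n^{-q}+\binom nq|\mathcal N_\gamma|e^{-\gamma qm}$. For every $W\in\mathcal W_\kappa$ and every set $A$ of $q$ samples, the patterns of $W$ on $A$ differ in at most $2\gamma qm$ bits from those of some $W'\in\mathcal N_\gamma$.*

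*Proof.* Put $\tau=\gamma/(e^2\kappa)$ and $\delta=\tau^{3/2}/(4\sqrt{\log n})$. Let $\mathcal N_\gamma$ be a $\delta\sqrt m$-net of $\mathcal W_\kappa$ in Frobenius norm, of size at most $(3/\delta)^{md}$.

By a union bound, the input matrices satisfy $\|X_A\|_{\mathrm{op}}^2\le16q\log n$ for all $A$, except with probability $n^{-q}$.

Let $W'$ be a nearest net point to $W$. Bit $(i,a)$ can differ only if
$$|(w_a-w'_a)^\top x_i|>\tau\quad\text{or}\quad|w_a'^\top x_i|\le\tau.$$
There are at most $\|X_A\|_{\mathrm{op}}^2\delta^2m/\tau^2\le\gamma qm$ pairs of the first kind.

For fixed $A$ and $W'$, condition on the vectors $h$ in (7). The events of the second kind become independent, each with probability at most $\kappa\tau=\gamma/e^2$. More than $\gamma qm$ of them occur with probability at most $e^{-\gamma qm}$. Take a union bound over $A$ and $W'$. ∎

A *description* is a net point together with a set of bit positions to flip. For a fixed description, the resulting patterns are independent across samples, and each satisfies Lemma 3.

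### C.3 Two uniform properties

**Lemma 5.** *There are a constant $C_0$ and an integer $N_0=\Theta(d\log^2d)$ such that, with probability at least $1-e^{-d}$, every $W\in\mathcal W_\kappa$ has both of the following properties.*

- **(P1)** *Let $\ell=\lfloor\varepsilon d/8\rfloor$. For every nonzero binary $s_0$, all but at most $N_0$ samples can be divided into $d-2\ell$ classes satisfying (A1).*
- **(P2)** *Every $A\subseteq[n]$ with $|A|\ge d\sqrt{\log d}$ has $\operatorname{rk}(A)>\min\{|A|/C_0,\ M/2\}$.*

*Proof of (P1).* Apply Lemma 4 with $q=n$ and $\gamma=C_1d\log d/n$, where $C_1\ge1$. Since $\gamma\ge1/n$, we have $\log|\mathcal N_\gamma|=O(md\log d)$ with a constant independent of $C_1$. For large $C_1$, the lemma fails with probability $e^{-\Omega(md\log d)}$. The number of descriptions is at most
$$|\mathcal N_\gamma|(nm+1)^{2\gamma nm}=\exp(O(md\log^2d)).$$

Fix a description and $s_0$. Assign the indices evenly to $d-2\ell$ classes in advance, and process them in order. Reject an index $i$ assigned to class $c$ if, for some $c'$, the matrix $t_i$ lies in the span of $t_0$ and the previously accepted matrices from classes $c$ and $c'$. The accepted indices satisfy (A1).

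Each of these spans has dimension at most
$$2\Big\lceil\frac n{d-2\ell}\Big\rceil+1\le(1-\varepsilon/2)M.$$
By Lemma 3, each rejection has conditional probability at most $de^{-c_0m}$. The probability of $N_0$ or more rejections is therefore at most
$$(nde^{-c_0m})^{N_0}\le e^{-c_0mN_0/2}.$$
If $N_0$ is a large enough multiple of $d\log^2d$, a union bound over descriptions and the $2^m$ choices of $s_0$ leaves failure probability $e^{-\Omega(md\log^2d)}$.

*Proof of (P2).* Fix $q\ge d\sqrt{\log d}$. Choose a constant $\gamma>0$ so small that there are at most $e^{c_0qm/4}$ ways to flip at most $2\gamma qm$ of $qm$ bits. We have
$$\log\binom nq+\log|\mathcal N_\gamma|=O(q\log d+md\log\log d)=o(qm).$$
Thus Lemma 4 fails with probability at most $n^{-q}+e^{-\Omega(qm)}$.

Put $r=\lfloor\min\{q/C_0,M/2\}\rfloor$. At most $2^{mr}$ subspaces are spanned by $r$ or fewer matrices $ss^\top$ with $s$ binary. Fix one of them, a set $A$ of size $q$, and a description. By Lemma 3, all $q$ resulting matrices lie in this subspace with probability at most $e^{-c_0qm}$. The union bound is
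$$\exp\big(o(qm)+c_0qm/4+qm/C_0-c_0qm\big),$$
which is $e^{-\Omega(qm)}$ for $C_0=4/c_0$. Summing over $q$ and adding the failure probability for (P1) gives at most $e^{-d}$. ∎

### C.4 Verifying admissibility

Assume (P1) and (P2). Fix $W$, a set $R$ with distinct nonzero patterns, and a nonzero binary $s_0$. Restrict the partition in (P1) to $\{i\in R:s_i\ne s_0\}$. Let $G_0$ be the accepted indices and $Z_0$ the rejected ones. Put
$$V_0=\operatorname{span}(t_0,\ t_j:j\in Z_0),\qquad \rho=2dN_0/\ell.$$
Then $\dim V_0\le N_0+1$ and $\rho=\Theta(d\log^2d)$. Both are $o(M)$, since $M\ge\frac12d\log^4d$.

Among the sets $A\subseteq G_0$ with $\operatorname{rk}(A\mid V_0)\le2\rho$, choose $A^*$ to maximize
$$|A|-\ell\operatorname{rk}(A\mid V_0).$$
We have $\operatorname{rk}(A^*)\le2\rho+N_0+1<M/2$, so (P2) gives $|A^*|=O(d\log^2d)$. Comparison with the empty set gives $\operatorname{rk}(A^*\mid V_0)\le|A^*|/\ell=O(\log^2d)$.

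Set $Z=Z_0\cup A^*$ and $G=G_0\setminus A^*$. Then
$$|Z|=O(d\log^2d),\qquad\dim V_Z\le2N_0.$$

**(A1)** is preserved when indices are removed from the classes.

**(A2).** Let $A\subseteq Z$ with $|A|\ge2$, and put $r=\operatorname{rank}(s_j)_{j\in A}\ge2$. An $r$-dimensional subspace projects injectively onto some $r$ coordinates, so it contains at most $2^r$ binary vectors. Hence $r\ge\log_2|A|$. There are three cases.

- If $|A|\le\ell$, the bound follows from $r\ge2$.
- If $\ell<|A|<d\sqrt{\log d}$, then $\ell(r-1)\ge\ell(\log_2\ell-1)\ge|A|$.
- If $|A|\ge d\sqrt{\log d}$, then (P2) gives $r^2\ge\operatorname{rk}(A)\ge d$. Thus $\ell(r-1)\ge\ell(\sqrt d-1)\ge|Z|$.

**(A3).** Let $A\subseteq G$ be nonempty. If $\operatorname{rk}(A\mid V_Z)\le\rho$, then
$$\operatorname{rk}(A\cup A^*\mid V_0)=\operatorname{rk}(A^*\mid V_0)+\operatorname{rk}(A\mid V_Z)\le2\rho.$$
Maximality of $A^*$ then gives $|A|\le\ell\operatorname{rk}(A\mid V_Z)$. Otherwise,
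$$\ell\operatorname{rk}(A\mid V_Z)>\ell\rho=2dN_0\ge d\dim V_Z.$$

This proves Proposition 2. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 1

Work on the event of Proposition 2. For every $R\subseteq[n]$ and every admissible list on $R$, discard the null set from Proposition 1. There are finitely many such sets.

If $\mathcal Y$ is countable, also discard all inputs satisfying
$$\sum_{i\in R}z_i\,s_i\otimes x_i=0 \tag{8}$$
for some $R$, some list of nonzero patterns, and some nonzero $z\in(\mathcal Y-\mathcal Y)^R$. These inputs form a countable union of proper linear subspaces. None of the discarded sets depends on the weights, the labels or the request.

Now take $w$ and $D_f$ as in the theorem, and let $R$ index the retained samples. Normalizing the rows of $W$ does not change patterns, so the retained list $\mathbf s$ is admissible.

Let $D'$ have size $n$, contain $D_f$, and have the same Hessian. Subtracting the contribution of $D_f$ in (1) and inverting $\Lambda$ gives $\Phi_{\mathbf s'}(X'_R)=\Phi_{\mathbf s}(X_R)$, where $s'_i=s_W(x'_i)$. By Proposition 1, after reordering we have $s'_i=s_i$ and $x'_i=\pm x_i$. The patterns $s_W(x_i)$ and $s_W(-x_i)$ have disjoint supports, and $s_i\ne0$. Hence $x'_i=x_i$, which proves part 1.

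If the gradients also agree, then (1) gives (8) with $z_i=y_i-y'_i$. For countable $\mathcal Y$, this forces $z=0$. Thus $S(I)=\{D\}$, and returning $w_r(D_r)$ makes both risks zero. ∎

### D.2 Proof of Theorem 2

Put $N=n-k$, $J=\lceil2(1+\varepsilon)/\varepsilon\rceil$ and $\delta=\varepsilon/(2J)$. Before drawing the inputs, divide the retained indices evenly into sets $P_1,\dots,P_J$. Each has size at most $N\varepsilon/(1+\varepsilon)\le N-n_*$. We can therefore choose a set $R_j$ of $\lfloor(1-\delta)n_*\rfloor$ retained indices disjoint from $P_j$.

Apply Proposition 2 to every $R_j$, with $\delta$ in place of $\varepsilon$. The total failure probability is at most $Je^{-d}\le e^{-d/2}$. Discard the null sets from Proposition 1 as before.

For an index set $Q$ with fixed patterns and labels, define the polynomial map
$$\Psi(X_Q)=\Big(\Phi_{\mathbf s}(X_Q),\ \sum_{i\in Q}y_i\,s_i\otimes x_i\Big).$$
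Its target has dimension $(n_*+m)d$. There are countably many such maps, so almost surely each has its maximal rank at the observed inputs. Almost surely, any $d$ inputs are also linearly independent.

Now fix $w$ and the labels. Let $Q$ consist of the retained samples with no zero preactivation. Each neuron has zero preactivation on fewer than $d$ samples, so $Q$ omits at most $md$ retained indices.

Call $i\in Q$ *pinned* if $u_i=0$ for every $u\in\ker d\Psi(X_Q)$. The patterns on $R_j\cap Q$ are admissible. By Proposition 1, no nonzero kernel vector is supported on $R_j\cap Q$. It follows that $d\Psi$ is injective on the coordinates belonging to $R_j\cap Q$ and to the pinned samples. Comparing dimensions, the number of pinned samples in $P_j$ is at most
$$n_*+m-|R_j\cap Q|\le\delta n_*+md+m+1.$$
Since $md=o(n_*)$, at most $\varepsilon n_*$ retained samples are pinned or lie outside $Q$.

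A real vector space is not a finite union of proper subspaces. Some kernel vector $u$ therefore has $u_i\ne0$ for every unpinned $i\in Q$. By the constant rank theorem, there is a smooth curve through $X_Q$, with velocity $u$, along which $\Psi$ is constant.

Move a short distance along this curve, keeping the labels and all other samples fixed. Every unpinned input changes. Since the original inputs are distinct, none of these inputs occurs in the new retained set. This proves part 2.

For a sufficiently short move and all $w'=(v',W')$ near $w$, every sample in $Q$ keeps its pattern. Let $\omega$ be the vector with blocks $v'_aw'_a$. The loss on $Q$ at $w'$ equals
$$\omega^\top\Phi_{\mathbf s}(X_Q)\,\omega-2\,\omega^\top\sum_{i\in Q}y_i\,s_i\otimes x_i+\sum_{i\in Q}y_i^2.$$
This is constant along the curve, which proves part 1. The contributions of $Q$ to $g$ and $H$ are derivatives of this expression, and all other samples are unchanged. Hence every dataset obtained in this way lies in $S(I)$. ∎
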